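# Exact Group Averaging for Diffusion Samplers at Almost One Network Call per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models for symmetric data are often built from networks that are only approximately equivariant. Averaging such a network over the symmetry group removes the non-equivariant part of its error. However, the average costs one network call per group element and cannot in general be evaluated for continuous groups. We show that a stochastic sampler never has to evaluate it. For every compact group, a rejection sampler reproduces the law of the group-averaged sampler exactly, and its total number of extra calls stays bounded as the time grid is refined. We also determine the optimal overhead. Suppose that each of $N$ steps in $\mathbb R^d$ violates equivariance by at most $\delta\le1$ noise standard deviations. Then exact simulation of the averaged trajectory takes $N+\Theta(N\min\{|G|,\delta\sqrt d,\delta^2d\})$ expected calls. For a sufficiently small total variation error $\varepsilon$, the same formula holds with $d$ replaced by $\min\{d,\log(N/\varepsilon)\}$. No smoothness of the network or the data is assumed.

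## 1 Introduction

The distribution of a molecule's coordinates does not change when the molecule is rotated, and many other targets of generative modelling have similar symmetries. The ideal denoiser of such a distribution is equivariant. There are two standard ways of giving a diffusion model this property exactly.

The first is to use an equivariant architecture [1]. This requires layers designed for the group at hand, and prominent recent models do without them [2].

The second is to train an unconstrained network and average it over the group. Averaging is an orthogonal projection, so it deletes the non-equivariant part of the error and leaves the rest unchanged [3]. If the average is omitted, this part enters the sampling guarantee. Chen, Katsoulakis and Zhang [4] identified such a term and argued that data augmentation cannot take the place of an equivariant score.

The obstacle to averaging is its cost. For sufficiently expressive function classes, exact symmetrization by averaging has to use the whole group [5, 6]. A sampler with $N$ steps then makes $N|G|$ network calls, and infinitely many for rotations. This leaves the following question open: *how many calls to a non-equivariant network are needed to sample as if it had been averaged over the group?*

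Our answer uses the fact that a sampler only needs a Gaussian *centred at* the average. Drawing one random group element per step produces the arithmetic mean of a family of Gaussian densities. The desired density is their normalized geometric mean. We convert one into the other with a Poisson test that, for small steps, rarely calls the network.

We make three contributions.

- We show that one fresh group element per step removes the non-equivariant error in the limit of small steps, under only an integrability assumption (Proposition 4.3).
- We give a sampler whose law is exactly that of the group-averaged sampler, for any compact group. On diffusion models its overhead is bounded independently of the group and of the number of steps (Corollary 4.9).
- We prove a matching lower bound for all adaptive algorithms. This determines the overhead up to absolute constants, jointly in the group size, dimension, equivariance defect and accuracy (Theorem 4.8).

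## 2 Related Work

**The cost of symmetrization.** Tahmasebi and Weber [5] show that exact symmetrization by averaging needs a number of group elements linear in $|G|$, whereas logarithmically many suffice for approximate symmetry. Related trade-offs hold for data augmentation [6, 7]. Frame averaging [8] can be cheaper, but it produces a different function, which need not be the projection of the network. These works concern deterministic predictors. Our algorithm avoids their lower bounds because it reproduces a law without computing the averaged function.

**Random group elements in samplers.** Applying a random rotation at each step is an existing practice, used in AlphaFold 3 [2] and in molecular dynamics [9]. SymDiff [10] uses randomized transitions to obtain equivariance in distribution. That property alone does not remove the non-equivariant error, as Section 5.1 illustrates.

**Stochastic gradients.** Das, Nagaraj and Raj [11] observed that the Gaussian noise in a Langevin step hides small centred errors in the drift, so that their effect is of higher order. Section 4.2 applies their idea, in a form that needs only second moments. Its error decays polynomially in the step size.

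**Exact and high-accuracy simulation.** Sampling from a law that depends on an unknown mean is the subject of Bernoulli factories [12]. The exponential Bernoulli race [13] does this for Gibbs distributions on finite sets. Testing an exponential acceptance probability by a Poisson process is a standard device [14], which we also use.

Closest to our work is the first-order rejection sampler of Chen, Chewi, Daskalakis and Rakhlin [15, 16]. It attains polylogarithmic dependence on the accuracy from clipped unbiased estimates. Applied to our problem, such a scheme gives a constant number of calls per step when $\delta^2\log(N/\varepsilon)$ is bounded. Our test can be run without any error, has an overhead of second order in $\delta$, and is optimal. The second-order dependence is what keeps the total overhead bounded as $N$ grows. One of our lower bounds hides rare answers from the algorithm, a familiar device in lower bounds for stochastic oracles, cf. [16].

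## 3 Problem Setting

We write $\gamma_a$ for the law and the density of $\mathcal N(a,I_d)$, and $\gamma=\gamma_0$. The symbols $\gtrsim$ and $\asymp$ hide absolute constants.

**Group averaging.** Let $G$ be a closed subgroup of $O(d)$ with Haar probability measure $dg$. For a locally bounded Borel map $f:\mathbb R^d\to\mathbb R^d$, set
$$f^g(x)=g^{-1}f(gx),\qquad \bar f=\int_G f^g\,dg,\qquad f^\perp=f-\bar f .$$

**Samplers.** Given such maps $f_0,\dots,f_{N-1}$, noise levels $\sigma_k>0$ and a starting point $X_0$, the *base chain* is
$$X_{k+1}=f_k(X_k)+\sigma_kZ_k,\qquad Z_k\sim\gamma\ \text{ independent}. \tag{1}$$
The *averaged chain* uses $\bar f_k$ in place of $f_k$. The *randomized chain* uses $f_k^{g_k}$ with independent Haar elements $g_k$. We denote the laws of the three trajectories by $P_{\rm base}$, $P_{\rm avg}$ and $P_{\rm rand}$.

**Defect.** The sampler has *defect at most $\delta$* if $|f_k^g(x)-f_k(x)|\le\delta\sigma_k$ for all $k,g,x$. Since
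$$f^g(x)-f^h(x)=h^{-1}\big(f^{gh^{-1}}(hx)-f(hx)\big),$$
each set $\{f_k^g(x)/\sigma_k:g\in G\}$ then has diameter at most $\delta$.

**Cost.** A *call* evaluates one $f_k$ at one point. An algorithm knows $G,N,\delta,(\sigma_k)$ and $X_0$, may use randomness, and may make arbitrary adaptive calls. It is *$\varepsilon$-accurate* if, for every sampler of defect at most $\delta$, its output is within total variation distance $\varepsilon$ of $P_{\rm avg}$. We let $\mathrm{Cost}(G,N,\delta,\varepsilon)$ be the infimum, over such algorithms, of the worst-case expected number of calls. The base chain makes $N$ calls, so $\mathrm{Cost}-N$ is the overhead of group averaging.

**Diffusion models.** Our main example is the denoising diffusion sampler, written in stochastic localization coordinates [17]. Let the data $X$ have a $G$-invariant law with $\operatorname{tr}\operatorname{Cov}X\le d$. For an independent Brownian motion $W$, put
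$$Y_\tau=\tau X+W_\tau,\qquad m_\tau(y)=\mathbb E[X\mid Y_\tau=y].$$
The target is the law of $Y_T/T$, which is $X$ plus Gaussian noise of variance $1/T$.

We use the grid $1+\tau_k=(1+\eta)^k$ with $\eta\le1$ and $\tau_N=T$. Its steps are $h_k=\eta(1+\tau_k)$, and
$$\Lambda:=\eta N\le2\log(1+T).$$
A learned denoiser $D_\tau$ with $\mathbb E|D_\tau(Y_\tau)|^2<\infty$ defines the sampler (1) with
$$f_k(y)=y+h_kD_{\tau_k}(y),\qquad\sigma_k=\sqrt{h_k},\qquad X_0=0 .$$
Its output is $X_N/T$. We write $P_*$ for the law of $(Y_{\tau_k})_{k\le N}$. By data processing, a bound on the divergence from $P_*$ also bounds the error of the output.

We say that the denoiser has *defect at most $\Delta$* if
$$|D_\tau^g(y)-D_\tau(y)|\le\frac{\Delta}{\sqrt{1+\tau}}\qquad\text{for all }\tau,g,y. \tag{2}$$
The sampler then has defect at most $\delta=\Delta\sqrt\eta$, so that $N\delta^2=\Delta^2\Lambda$.

*Remark 3.1.* Suppose that $D_\tau(y)=y/(1+\tau)+F_\tau(y)/\sqrt{1+\tau}$, where the coordinates of the network output $F_\tau$ lie in $[-A,A]$. Then (2) holds with $\Delta=2A\sqrt d$, however the network was trained.

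## 4 Theoretical Results

### 4.1 The non-equivariant error of a diffusion sampler

We first record what averaging gains. Put $\xi_\tau=\sqrt{1+\tau}\,|D_\tau^\perp(Y_\tau)|$, and split the denoising error into
$$\mathcal E_{\rm eq}=\sum_{k<N}h_k\,\mathbb E\big|(\bar D_{\tau_k}-m_{\tau_k})(Y_{\tau_k})\big|^2,\qquad \mathcal E_\perp=\eta\sum_{k<N}\mathbb E\,\xi_{\tau_k}^2 .$$
The next lemma combines the discretization argument of Benton et al. [18] with the orthogonal decomposition of [3, 4].

**Lemma 4.1.** *For the diffusion sampler,*
$$\mathrm{KL}(P_*\|P_{\rm avg})\le\tfrac12\mathcal E_{\rm eq}+\tfrac12\eta d(1+\Lambda),\qquad \mathrm{KL}(P_*\|P_{\rm base})=\mathrm{KL}(P_*\|P_{\rm avg})+\tfrac12\mathcal E_\perp .$$

*Proof.* The process $Y$ is Markov, and its $k$-th increment has conditional mean $h_km_{\tau_k}(Y_{\tau_k})$. By the chain rule,
$$\mathrm{KL}(P_*\|P_{\rm base})=K_0+\tfrac12\sum_kh_k\,\mathbb E|(D_{\tau_k}-m_{\tau_k})(Y_{\tau_k})|^2,$$
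where $K_0$ is the value for $D=m$. The same formula holds for $P_{\rm avg}$ with $\bar D$. The law of $Y_\tau$ is invariant, so averaging is an orthogonal projection in the corresponding $L^2$ space. It fixes $m_\tau$, and Pythagoras' theorem gives the identity.

It remains to bound $K_0$. Let $e_k=\mathbb E|X-m_{\tau_k}(Y_{\tau_k})|^2$. Comparison with the estimator $(\mathbb EX+Y_\tau)/(1+\tau)$ gives $e_k\le d/(1+\tau_k)$, so $h_ke_k\le\eta d$. In its own filtration, $Y$ has drift $m_\tau(Y_\tau)$, which is a martingale. Girsanov's theorem and summation by parts give
$$2K_0\le\sum_{k<N}h_k(e_k-e_{k+1})\le h_0e_0+\sum_{0<k<N}(h_k-h_{k-1})e_k\le\eta d(1+\eta N).\qquad\square$$

For a fixed network, $\mathcal E_\perp$ is a Riemann sum, so refining the grid does not remove it.

### 4.2 One group element per step

After centring and rescaling, a step of the averaged chain has law $\gamma$. The corresponding step of the randomized chain is a mixture of Gaussians with centred random means.

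**Lemma 4.2.** *Let $a$ be a centred random vector with $w=\mathbb E|a|^2<\infty$. Put $q=\mathbb E\gamma_a$ and $\omega=\mathbb E\min\{|a|^2,|a|^4\}$. Then*
$$\gamma\le e^{w/2}q\quad\text{pointwise},\qquad \log\int\frac{\gamma^2}{q}\le30\,\omega .$$

*Proof.* Let $R(z)=q(z)/\gamma(z)=\mathbb E\,e^{\langle a,z\rangle-|a|^2/2}$. Jensen's inequality gives $R\ge e^{-w/2}$, which is the first claim. Note that $w\le\omega+\frac14$. If $\omega>\frac14$, the second claim follows from $w/2\le\omega$.

Suppose $\omega\le\frac14$. Since $a$ is centred,
$$R-1=\mathbb E\big[e^{\langle a,z\rangle-|a|^2/2}-1-\langle a,z\rangle\big]=R_1+R_2,$$
where $R_1$ and $R_2$ are the contributions of $|a|\le1$ and $|a|>1$. For fixed $a$, the bracket has squared $L^2(\gamma)$ norm $e^{|a|^2}-1-|a|^2$ and $L^1(\gamma)$ norm at most $2+|a|$. Hence
$$\int R_1^2\,d\gamma\le\mathbb E\big[|a|^4;|a|\le1\big],\qquad\int|R_2|\,d\gamma\le3\,\mathbb E\big[|a|^2;|a|>1\big].$$
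As $w\le\frac12$, we have $(1+R^{-1/2})^2\le5$. Therefore
$$\frac{(R-1)^2}{R}\le5(\sqrt R-1)^2\le5\min\{(R-1)^2,|R-1|\}\le5\,(4R_1^2+2|R_2|).$$
The last step distinguishes whether $|R_2|\le|R_1|$. The left side has $\gamma$-integral $\int\gamma^2/q-1$, and the right side has integral at most $30\omega$. $\square$

**Proposition 4.3.** *The randomized diffusion sampler satisfies $\mathrm{KL}(P_*\|P_{\rm rand})\le\mathrm{KL}(P_*\|P_{\rm base})$ and*
$$\mathrm{KL}(P_*\|P_{\rm rand})\le\mathcal E_{\rm eq}+\eta d(1+\Lambda)+30\Lambda\sup_{\tau\le T}\mathbb E\min\{\xi_\tau^2,\eta\xi_\tau^4\}. \tag{3}$$
*If $(\xi_\tau^2)_{\tau\le T}$ is uniformly integrable, the last term tends to zero as $\eta\to0$ with $T$ fixed.*

*Proof.* Condition on $Y_{\tau_k}=y$, subtract $\bar f_k(y)$ and divide by $\sigma_k$. Let $P$ be the resulting law of the true transition. The randomized transition becomes $q$, with $a=\sqrt{h_k}\,g^{-1}D_{\tau_k}^\perp(gy)$. We have
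$$\mathrm{KL}(P\|q)=\mathrm{KL}(P\|\gamma)+\mathbb E_P\log(\gamma/q).$$
By Lemma 4.2, the last term is at most $w/2$. By that lemma and the Donsker–Varadhan inequality, it is also at most $\mathrm{KL}(P\|\gamma)+30\omega$.

When $y$ is drawn from the invariant law of $Y_{\tau_k}$, the variable $|a|^2$ is distributed as $\eta\xi_{\tau_k}^2$. Summing each bound over $k$ and applying Lemma 4.1 proves the two inequalities. The limit follows from $\min\{\xi^2,\eta\xi^4\}\le\eta b^4+\xi^2\mathbf 1\{\xi>b\}$, which holds for every $b>0$. $\square$

### 4.3 From the arithmetic to the geometric mean

We now remove the remaining error at a fixed step size. Suppose that we can draw independent samples from a law $\mu$ on $\mathbb R^d$ whose support has diameter at most $\delta$. Let $\bar a$ be its unknown mean, and let
$$w=\mathbb E|a-\bar a|^2=\tfrac12\mathbb E|a-a'|^2\le\delta^2/2,$$
where $a,a'\sim\mu$ are independent. Our goal is to sample from $\gamma_{\bar a}$. With $\ell_a(z)=\log\gamma_a(z)$, the geometric mean of the densities is
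$$\exp\mathbb E\,\ell_a(z)=e^{-w/2}\gamma_{\bar a}(z). \tag{4}$$

**Algorithm 1** (parameter $r\in[0,\infty]$). Repeat the following trial until it accepts.

1. Draw $a_0\sim\mu$ and $Z\sim\gamma$. Set $z=a_0+Z$ and $B=\delta\min\{|Z|,r\}+\delta^2/2$.
2. Let $t_0<t_1<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. *Skip the first point.*
3. For each $i\ge1$ with $t_i\le B$, draw a fresh $a_i\sim\mu$. Reject if $\ell_{a_0}(z)-\ell_{a_i}(z)>t_i$.
4. If no test has rejected, accept and output $z$.

Skipping $t_0$ has two effects. It makes the output law correct, and it means that a trial needs a second sample only when two points fall below $B$.

**Lemma 4.4.** *For $r=\infty$, a trial accepts with probability $e^{-w/2}$, and the output has law $\gamma_{\bar a}$.*

*Proof.* For $a$ in the support of $\mu$,
$$\ell_{a_0}(z)-\ell_a(z)=\langle Z,a_0-a\rangle+\tfrac12|a_0-a|^2\le\delta|Z|+\tfrac12\delta^2. \tag{5}$$
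A point beyond $B$ could therefore never reject, and we may pretend that all $t_i$ with $i\ge1$ are tested.

Condition on $a_0,z,t_0$ and put $s=\ell_{a_0}(z)-t_0$. By Poisson thinning, the number of rejecting points is Poisson with mean
$$\int_{t_0}^\infty\mathbb P_a\big(\ell_a(z)<\ell_{a_0}(z)-t\big)\,dt=\mathbb E_a\big(s-\ell_a(z)\big)_+ .$$
Given $a_0$, the pair $(z,t_0)$ has density $e^{\ell_{a_0}(z)-t_0}=e^s$. Define
$$\Psi(s)=\exp\big(s-\mathbb E_a(s-\ell_a(z))_+\big)=\exp\mathbb E_a\min\{s,\ell_a(z)\}.$$
The density of proposing and accepting $z$ is then
$$\mathbb E_{a_0}\int_{-\infty}^{\ell_{a_0}(z)}\Psi(s)\,ds=\int_{\mathbb R}\mathbb P_a\big(\ell_a(z)>s\big)\Psi(s)\,ds .$$
The function $\Psi$ is absolutely continuous, and the last integrand equals $\Psi'(s)$ almost everywhere. The integral is thus $\Psi(\infty)-\Psi(-\infty)=\exp\mathbb E\,\ell_a(z)$. Now apply (4). $\square$

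**Lemma 4.5.** *Let $0<\delta\le1$ and $0\le\varepsilon<1$. Put $r=\sqrt{2\log(1/\varepsilon)}$ and $L=\min\{d,1+\log(1/\varepsilon)\}$, where $\log(1/0)=\infty$. Then the output of Algorithm 1 is within total variation distance $\varepsilon$ of $\gamma_{\bar a}$. Its expected number of samples from $\mu$ is at most*
$$1+3\min\{\delta\sqrt L,\ \delta^2L\}.$$

*Proof.* *Accuracy.* The case $\varepsilon=0$ is Lemma 4.4. Otherwise, run the algorithm with parameters $r$ and $\infty$ on the same randomness. A trial can have different outcomes only if a point $t_i>\delta r+\delta^2/2$ rejects. The vector $Z$ is independent of $a_0$ and $a_i$, so by (5) the expected number of such points is at most
$$\mathbb E\big(\langle Z,a_0-a\rangle-\delta r\big)_+\le\delta\,\mathbb E(\chi-r)_+\le\frac{e^{-r^2/2}}{\sqrt{2\pi}},\qquad\chi\sim\mathcal N(0,1).$$
The exact algorithm makes $e^{w/2}\le e^{1/4}$ trials on average. Whether a trial is reached is independent of that trial's randomness. The two outputs therefore differ with probability at most $e^{1/4}\varepsilon/\sqrt{2\pi}\le\varepsilon$.

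*Cost.* Given $B$, the expected number of samples in step 3 is at most
$$\mathbb E(\mathrm{Poisson}(B)-1)_+=B-1+e^{-B}\le\min\{B,B^2/2\}.$$
Moreover, $(\mathbb EB^2)^{1/2}\le\delta\sqrt{2L}+\delta^2/2\le2\delta\sqrt L$. With $\psi=\min\{\delta\sqrt L,\delta^2L\}$, a trial thus costs at most $1+2\psi$ on average.

Lowering $r$ can only increase the acceptance probability, so the expected number of trials is at most $e^{\delta^2/4}\le1+\delta^2/3$. Since $\delta^2\le\min\{1,\psi\}$, Wald's identity bounds the total by $(1+\delta^2/3)(1+2\psi)\le1+3\psi$. $\square$

### 4.4 Lower bounds on the number of calls

We begin with a discrete version of a single step. A *table* is a list $a_1,\dots,a_M\in\mathbb R^d$ of diameter at most $\delta$, and a query reveals one entry. A table algorithm is $\varepsilon$-accurate if, on every table, its output $U$ is within total variation distance $\varepsilon$ of $\gamma_{\bar a}$, where $\bar a$ is the mean of the entries.

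**Lemma 4.6.** *There are absolute constants $c_0,c>0$ with the following property. Let $M\ge2$, $0<\delta\le1$, $0\le\varepsilon\le c_0\delta^4$ and $\lambda=\min\{d,\log(1/\varepsilon)\}$. Let $\rho$ be sufficiently large in terms of these parameters. Run any $\varepsilon$-accurate table algorithm on the constant table whose entries all equal $a\sim\mathcal N(0,\rho^2I)$. Then its number $K$ of queries satisfies*
$$\mathbb EK\ge1+c\min\{M,\delta\sqrt\lambda,\delta^2\lambda\}.$$

*Proof.* We compare the constant table with two kinds of perturbed tables. The algorithm does not know the direction $u$ of the perturbation, and we test its output on a cone around $u$.

*Step 1: Cones.* For $1\le r\le\sqrt\lambda/4$ and a unit vector $u$, put
$$C_u=\{z:\langle u,z\rangle\ge r|z|/\sqrt d\},\qquad\alpha=\gamma(C_u).$$
If $z\ne0$ is fixed and $u$ is uniform on the sphere, then $z\in C_u$ with probability $\alpha$. The cone contains every $z$ with $\langle u,z\rangle\in[2r,2r+1]$ whose component orthogonal to $u$ has squared norm at most $2d$. Consequently,
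$$\alpha\ge\tfrac16e^{-9r^2/2},\qquad\varepsilon/\alpha\le6\sqrt\varepsilon. \tag{6}$$
If such an $r$ exists, then $d\ge16$. Chebyshev's inequality then gives $\mathbb P(|Z|\ge\sqrt d/2)\ge\frac12$ for $Z\sim\gamma$. We will also use that $|Z|$ is independent of the event $Z\in C_u$.

*Step 2: The probability of a second query.* Let $\beta=\mathbb P(K\ge2)$. We claim that
$$\beta\gtrsim\min\{1,\delta^2\lambda\}. \tag{7}$$

Put $v=\delta u/2$ and $p=\lfloor M/2\rfloor/M\ge\frac13$. For fixed $a$, take a uniformly shuffled table with $pM$ entries $a+v$, with $pM$ entries $a-v$, and with any remaining entry equal to $a$. Its mean is $a$. The first answer is $a+\zeta$, where $\zeta$ equals $v,-v,0$ with probabilities $p,p,1-2p$, independently of the algorithm's randomness. Until a second query is made, the run agrees with the run on the constant table $a+\zeta$.

Write $\mathbb E_b$ for expectation on the constant table $b$. For every Borel $\varphi:\mathbb R^d\to[0,1]$, accuracy on the shuffled table gives
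$$\mathbb E_\zeta\,\mathbb E_{a+\zeta}\big[\varphi(U-a);K\le1\big]\le\int\varphi\,d\gamma+\varepsilon .$$
Now average over $a\sim\mathcal N(0,\rho^2I)$. Shifting this law by $\zeta$ changes it by at most $1/\rho$ in total variation. With $\tilde\varphi(z)=\mathbb E\,\varphi(z+\zeta)$, we obtain for the run in the statement
$$\mathbb E\big[\tilde\varphi(U-a);K\le1\big]\le\int\varphi\,d\gamma+\varepsilon+1/\rho .$$
Accuracy on constant tables gives $\mathbb E\,\tilde\varphi(U-a)\ge\int\tilde\varphi\,d\gamma-\varepsilon$. Writing $t=\langle u,z\rangle$, we also have
$$\int(\tilde\varphi-\varphi)\,d\gamma=\int\varphi(z)\,2p\big(e^{-\delta^2/8}\cosh(\delta t/2)-1\big)\,d\gamma(z).$$
For $t\ge2$, the factor multiplying $\varphi$ is at least $\delta^2t^2/20$. This follows from $\cosh x\ge1+x^2/2$ and $e^{-x}\ge1-x$. Hence, if $\varphi$ vanishes on $\{t<2\}$,
$$\mathbb E\big[\tilde\varphi(U-a);K\ge2\big]\ge\frac{\delta^2}{20}\int t^2\varphi\,d\gamma-2\varepsilon-\frac1\rho. \tag{8}$$

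Set $r=\min\{\sqrt\lambda/4,1/\delta\}$. If $r<4$, then $\delta^2\gtrsim\min\{1,\delta^2\lambda\}$. Taking $\varphi=\mathbf 1\{t\ge2\}$ in (8) gives $\beta\ge\delta^2/250-2\varepsilon-1/\rho$. This proves (7) when $c_0$ is small and $\rho$ is large.

If $r\ge4$, let $F_u=C_u\cap\{t\ge r/2\}$. Step 1 gives $\gamma(F_u)\ge\alpha/2$. The Gaussian moment generating function and (6) then give
$$\mathbb E[\langle u,Z\rangle\mid Z\in F_u]\le\sqrt{2\log(1/\gamma(F_u))}\le4r .$$
By Jensen's inequality and $\delta r\le1$,
$$\gamma(F_u+v)=\int_{F_u}e^{-\langle v,z\rangle-|v|^2/2}\,d\gamma\ge\frac\alpha2\,e^{-2\delta r-1/8}\ge\frac{\alpha}{18}.$$
Take $\varphi=\mathbf 1_{F_u+v}$. The set $F_u$ is closed under adding nonnegative multiples of $u$, so $\tilde\varphi\le\mathbf 1_{F_u}$. Averaged over uniform $u$, the left side of (8) is therefore at most $\alpha\beta$. Using (6), we conclude that
$$\beta\ge\frac{\delta^2r^2}{1440}-12\sqrt\varepsilon-\frac1{\alpha\rho}.$$
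This again proves (7).

On the event $K=0$, the output does not depend on the table. Letting a constant table tend to infinity shows that $\mathbb P(K=0)\le\varepsilon$. Thus
$$\mathbb EK-1\ge\beta-\varepsilon\gtrsim\min\{1,\delta^2\lambda\}. \tag{9}$$

*Step 3: Many queries.* Now set $r=\sqrt\lambda/4$. If $\min\{\delta r,M\}\le24$, then (9) proves the lemma. Otherwise, choose a multiple $p$ of $1/M$ with
$$\frac1{\delta r}\le p\le\frac1{\delta r}+\frac1M .$$
In the constant table $a$, replace a uniformly random set of $pM$ entries by $a-\delta u$. A run on the constant table with $K$ queries avoids these entries with probability at least $(1-pK)_+$. In that case it is also a run on the modified table, whose mean is $a-p\delta u$. Therefore
$$\mathbb E\big[(1-pK)_+\mathbf 1\{U-a\in C_u\}\big]\le\gamma_{-p\delta u}(C_u)+\varepsilon .$$
By Step 1 and $p\delta r\ge1$,
$$\gamma_{-p\delta u}(C_u)\le\alpha\,\mathbb E\,e^{-p\delta r|Z|/\sqrt d}\le\alpha\,\frac{1+e^{-1/2}}2 .$$
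Average over $u$ and divide by $\alpha$. This gives $1-p\,\mathbb EK\le0.81+6\sqrt\varepsilon\le\frac56$, so
$$\mathbb EK\ge\frac1{6p}\ge\frac{\min\{\delta r,M\}}{12}\ge1+\frac{\min\{\delta r,M\}}{24}.\qquad\square$$

We say that $G$ acts *generically freely* if almost every point of $\mathbb R^d$ has trivial stabilizer. This holds for every finite subgroup of $O(d)$, and for $SO(3)$ acting on two or more points in $\mathbb R^3$.

**Lemma 4.7.** *Let $G$ be nontrivial and act generically freely. For $\delta,\varepsilon,\lambda$ as in Lemma 4.6,*
$$\mathrm{Cost}(G,N,\delta,\varepsilon)\ge N+cN\min\{|G|,\delta\sqrt\lambda,\delta^2\lambda\}.$$

*Proof.* Take $M=|G|$ if $G$ is finite, and any integer $M\ge\max\{2,\delta\sqrt\lambda\}$ otherwise. Choose a Borel map $j:G\to\{1,\dots,M\}$ whose fibres have equal Haar measure.

Let $\Omega$ be the set of points with trivial stabilizer. For $x\in\Omega$, let $\kappa(x)\in G$ be the element that maps the lexicographically smallest point of $Gx$ to $x$. The map $\kappa$ is Borel and satisfies $\kappa(gx)=g\kappa(x)$.

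Given tables $a^0,\dots,a^{N-1}$, start at a point of $\Omega$ and define
$$f_k(x)=\sigma_k\,\kappa(x)\,a^k_{j(\kappa(x))}\quad(x\in\Omega),\qquad f_k(x)=0\quad(x\notin\Omega).$$
On $\Omega$ we have $f_k^g(x)=\sigma_k\kappa(x)a^k_{j(g\kappa(x))}$. Hence the defect is at most $\delta$, and $\bar f_k(x)=\sigma_k\kappa(x)\bar a^k$. The averaged chain stays in $\Omega$ almost surely, and under it
$$U_k=\kappa(X_k)^{-1}X_{k+1}/\sigma_k\sim\gamma_{\bar a^k}.$$
We set $U_k=0$ if $X_k\notin\Omega$.

A call to $f_k$ can be answered with one query to table $k$. Fix $k$, and draw the other tables independently as in Lemma 4.6, regarding them as internal randomness. An $\varepsilon$-accurate algorithm for the trajectory then yields an $\varepsilon$-accurate table algorithm with output $U_k$.

If all $N$ tables are drawn in this way, Lemma 4.6 bounds the expected number of calls to each $f_k$ from below. Summing over $k$ bounds the average cost, and hence the worst-case cost. $\square$

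### 4.5 Main theoretical result

We can now combine the two bounds. The upper bound uses only the following:

- The group is compact, and we can draw Haar elements.
- Each step adds isotropic Gaussian noise.
- An upper bound $\delta$ on the defect is known.

**Theorem 4.8.** *Let $\delta>0$, $0\le\varepsilon<1$ and $L=\min\{d,\,1+\log(N\lceil\delta^2\rceil/\varepsilon)\}$, so that $L=d$ when $\varepsilon=0$.*

*(a) For every closed $G\le O(d)$,*
$$\mathrm{Cost}(G,N,\delta,\varepsilon)\le N+4N\delta^2L .$$

*(b) Suppose that $G$ is nontrivial and acts generically freely. If $\delta\le1$ and $\varepsilon\le c_0\delta^4/N$, then*
$$\mathrm{Cost}(G,N,\delta,\varepsilon)-N\ \asymp\ N\min\{|G|,\ \delta\sqrt L,\ \delta^2L\}.$$

*Proof.* Let $J=\lceil\delta^2\rceil$. At step $k$ and state $x$, let $\mu$ be the law of $f_k^g(x)/(\sigma_k\sqrt J)$ for a Haar element $g$. A sample from $\mu$ costs one call, and its support has diameter at most $\delta/\sqrt J\le1$.

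Run Algorithm 1 independently $J$ times with accuracy $\varepsilon/(NJ)$, obtaining $z_1,\dots,z_J$. Move to $\sigma_k(z_1+\dots+z_J)/\sqrt J$. If the $z_i$ were exact, this point would have law $\mathcal N(\bar f_k(x),\sigma_k^2I)$. Coupling the steps one after another bounds the error of the trajectory by $\varepsilon$. By Lemma 4.5, a step costs at most $J+3\delta^2L\le1+4\delta^2L$ on average. This proves (a).

For $\delta\le1$ we have $J=1$, and Lemma 4.5 bounds the overhead by $3N\min\{\delta\sqrt L,\delta^2L\}$. Evaluating the full average has overhead $N(|G|-1)$. The better of these two algorithms gives the upper bound in (b).

We may assume $c_0\le1/e$. The condition on $\varepsilon$ then implies $\lambda\le L\le2\lambda$, and Lemma 4.7 gives the lower bound. $\square$

For diffusion models, $N\delta^2=\Delta^2\Lambda$. Theorem 4.8(a) and Lemma 4.1 therefore give the following.

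**Corollary 4.9.** *Let the denoiser have defect at most $\Delta$. For every closed $G\le O(d)$, the group-averaged diffusion sampler can be simulated exactly with at most*
$$N+8\Delta^2d\log(1+T)$$
*expected calls. Its output satisfies*
$$\mathrm{KL}\big(\mathrm{Law}(Y_T/T)\,\big\|\,\mathrm{Law}(X_N/T)\big)\le\tfrac12\mathcal E_{\rm eq}+\tfrac12\eta d(1+\Lambda).$$
*For simulation within total variation distance $\varepsilon\in(0,1)$, the factor $d$ in the number of calls can be replaced by $1+\log\big((N+\Delta^2\Lambda)/\varepsilon\big)$.*

The term $\mathcal E_\perp$ has disappeared from the guarantee, and the number of calls per step tends to one as the grid is refined. Even with the crude value $\Delta=2A\sqrt d$ of Remark 3.1, the overhead of approximate simulation is linear in $d$ up to logarithms. The discretization bound already asks for that many steps.

The lower bound in Theorem 4.8 concerns the whole trajectory. A cost of order $\Delta^2$ is unavoidable even for an algorithm that ignores the chain and only aims at a rough final sample.

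**Proposition 4.10.** *Let $d\ge3$, $T\ge1$ and $\Delta\ge16$, and let $G=SO(2)$ rotate the first two coordinates. Suppose that an algorithm samples $Y_T/T$ within total variation distance $\frac14$ whenever the denoiser has defect at most $\Delta$ and $\bar D_\tau=m_\tau$ almost everywhere for all $\tau>0$. Then it makes at least $\Delta^2/1000$ expected calls to the denoiser on some such instance.*

*Proof.* The proof is given in Appendix A. $\square$

*Remark 4.11.* Algorithm 1 does not use the group structure. It applies equally to an average over an ensemble of networks, over training checkpoints, or over minibatch gradients in a Langevin step. Theorem 4.8 holds for an ensemble of $M\ge2$ maps that differ pairwise by at most $\delta\sigma_k$, with $M$ in place of $|G|$. For the lower bound, take constant maps and apply Lemma 4.6.

## 5 Examples

We illustrate the results in two cases that can be computed by hand.

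### 5.1 An invariant output can still be wrong

Let $G=\{\pm I\}$, $X\sim\gamma$ and $D_\tau(y)=(y+b)/(1+\tau)$. Then $D$ is the exact denoiser of $\gamma_b$, while $\bar D$ is the exact denoiser of $\gamma$.

As $\eta\to0$, the output of the base chain converges to $\mathcal N(b,(1+1/T)I)$. A final random sign makes this law exactly invariant. Its total variation distance from the target nevertheless tends to one as $|b|\to\infty$.

With a fresh sign at every step, (3) bounds the divergence by $\eta d(1+\Lambda)+30\eta\Lambda|b|^4$. The sampler of Corollary 4.9 removes the dependence of the error on $b$ at every step size.

### 5.2 Two group elements

Let $\mu$ be uniform on $\{a_+,a_-\}$, take $r=\infty$, and fix $z$ with $x=\ell_{a_+}(z)-\ell_{a_-}(z)\ge0$. A proposal of $z$ from $a_-$ is always accepted. A proposal from $a_+$ is accepted with probability
$$e^{-x}+\int_0^xe^{-t}e^{-(x-t)/2}\,dt=2e^{-x/2}-e^{-x}.$$
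The density of acceptance at $z$ is therefore
$$\tfrac12\gamma_{a_-}(z)+\tfrac12\gamma_{a_+}(z)\big(2e^{-x/2}-e^{-x}\big)=\sqrt{\gamma_{a_+}(z)\gamma_{a_-}(z)},$$
in agreement with Lemma 4.4. The rejection probability $(1-e^{-x/2})^2$ is of second order in $x$.

## 6 Conclusion

A stochastic sampler can obtain the full benefit of group averaging without evaluating the average. One random group element per step suffices in the limit of small steps. An occasional Poisson test makes the simulation exact at any step size. For defects up to one noise standard deviation and generically free actions, the better of this test and full averaging has optimal overhead.

Several questions remain. For $\delta>1$ we have an upper bound, but no matching characterization. The exact sampler needs a known uniform bound on the defect, and under weaker assumptions we only prove Proposition 4.3. Our lower bounds treat the network as a black box, so smoothness along orbits might allow further savings. Finally, the method relies on injected noise and does not cover deterministic samplers. We have not evaluated it on trained networks.

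## Appendix A: Proof of Proposition 4.10

Divide the plane of the first two coordinates into $M\ge25\Delta^2$ equal sectors, and let $j(y)$ be the sector containing $(y_1,y_2)$. Let $\mathbf e$ be the third coordinate vector. For $b\in\{0,1\}^M$, put
$$\theta=\frac\Delta M\sum_{j=1}^Mb_j,\qquad X\sim\gamma_{\theta\mathbf e},\qquad D_\tau(y)=\frac{y+\Delta\,b_{j(y)}\mathbf e}{1+\tau},$$
with $b_{j(y)}=0$ when $y_1=y_2=0$. The data law is invariant and (2) holds. Almost everywhere,
$$\bar D_\tau(y)=\frac{y+\theta\mathbf e}{1+\tau}=m_\tau(y).$$
Each call reveals at most one bit of $b$.

Consider two priors, under which the bits are independent with means $\frac12+\frac4\Delta$ and $\frac12-\frac4\Delta$, respectively. By Chebyshev's inequality, $\theta$ lies within distance $1$ of its mean $\frac\Delta2\pm4$ with probability at least $0.99$.

The third coordinate of $Y_T/T$ is Gaussian with mean $\theta$ and variance at most $2$. Comparing the third coordinate of the algorithm's output with $\Delta/2$ therefore identifies the prior, with error probability at most
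$$0.01+0.02+0.25=0.28$$
under either one. The two output laws are thus at total variation distance at least $0.44$. By Pinsker's inequality, their KL divergence is at least $0.38$.

The divergence contributed by one new bit is at most
$$\frac{(8/\Delta)^2}{3/16}\le\frac{342}{\Delta^2}.$$
Let $K$ be the number of calls. By the chain rule for adaptively observed bits and data processing, the divergence between the output laws is at most $342\,\mathbb EK/\Delta^2$, where the expectation is under the first prior. Hence $\mathbb EK\ge\Delta^2/1000$ under that prior, and so also for some $b$. $\square$
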